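# FedSSI: A Server-Side Second-Order Method for Strongly Convex Federated Learning with the Optimal Noise Term and Õ(N√d + poly(d)) Further Contacts

Claude

*Autonomous unpublished manuscript*

## Abstract

FedSSO (Ma et al. 2022) keeps all second-order work on the server. For smooth, strongly convex clients with bounded gradient variance, its stated rate is $O(1/k)$, with a coefficient that grows with the condition number $\kappa$ and does not improve with the number $N$ of clients. We keep these assumptions and the client routine of $\tau$ local SGD steps. We give a server that reaches expected error $\varepsilon$ in dimension $d$ with
$$O\big(\sigma^2/(\mu\tau\varepsilon)\big)+\tilde O\big(N\sqrt d+\mathrm{poly}(d)\big)$$
client contacts. Conditioning and heterogeneity enter only through logarithms. The server must know the problem constants and be able to choose whom to contact, and its computation is not counted. Suppose that the weights are equal, $\varepsilon$ is small, $\kappa\ge Nd$, and $N$ exceeds a large polynomial in $d$ and the logarithms. Then the first term is optimal up to a constant and the second up to logarithms.

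## 1 Introduction

Federated learning trains one model on data held by many clients. In FedAvg (McMahan et al. 2017), a client receives a model, runs a few SGD steps and returns the result. We call one such exchange a *contact*, so that $k$ rounds with $N$ clients cost $Nk$ contacts. Heterogeneous data and poor conditioning both increase this cost.

FedSSO (Ma et al. 2022) leaves the client routine unchanged and builds a BFGS matrix on the server. Its main result, Theorem 2.1, states that $\mathbb E f(x_k)-f^*\le \nu/(k+\gamma)$, where $\nu\ge2\kappa^2\sigma^2/(\mu\tau)$. This shows no gain from the second-order matrix or from having many clients.

Stronger bounds are known for other methods. Accelerated variance reduction has the optimal noise cost $\sigma^2/(\mu\tau\varepsilon)$, but needs about $N+\sqrt{N\kappa}$ further contacts. Mini-batched cutting planes depend only logarithmically on $\kappa$, but need about $Nd$ contacts and multiply the noise cost by $d$.

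We propose FedSSI, a **fed**erated **s**erver-**s**ide **i**nertial method. Its metric is the covariance of a Gibbs measure built from a few clients. Inertia averages out gradient noise, while friction in this metric keeps the trajectory short. All clients are polled only when the trajectory has advanced by a constant length.

Our contributions, under the three assumptions of FedSSO's Theorem 2.1, are the following.

- With the communication of $k$ FedAvg rounds, the error is $O(\sigma^2/(\mu N\tau k))$ plus a term that decays faster than every power of $k$. The coefficient of $1/k$ improves on FedSSO's by a factor of order $N\kappa^2$.
- The optimal noise cost is attained with only $\tilde O(N\sqrt d+\mathrm{poly}(d))$ further contacts. For many clients and severe ill-conditioning, this improves on both families above, in some regimes by a factor $\tilde\Omega(d)$.
- A lower bound shows that the result is optimal in the regime described in the abstract.

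Unlike FedSSO, our server selects clients and uses their individual replies. The polynomial in $d$ has large degree, so we claim a complexity result and no practical speedup.

## 2 Related Work

### 2.1 Federated learning with Non-IID data

Woodworth, Patel and Srebro (2020) show that accelerated minibatch SGD is optimal in rounds for zero-respecting methods when heterogeneity and dimension are unrestricted. Woodworth and Srebro (2016) prove the finite-sum lower bound $N+\sqrt{N\kappa}$ in high dimension. Neither result excludes a dimension-dependent improvement.

### 2.2 First-order federated optimization methods

Variance reduction (Johnson and Zhang 2013) lets a server sample clients. For equal weights and noisy gradients, the method of Kulunchakov and Mairal (2020), run with batches of size $\tau$, needs
$$O\big((N+\sqrt{N\kappa})\log(\Delta/\varepsilon)+\sigma^2/(\mu\tau\varepsilon)\big)$$
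contacts, where $\Delta$ is the initial gap. This is the closest earlier result with the optimal noise term. We use the same kind of control variates, the two-sequence averaging of Lan (2012), and randomized smoothing (Duchi, Bartlett and Wainwright 2012).

### 2.3 Second-order federated optimization methods

FedNL (Safaryan et al. 2022) transmits compressed Hessians, whereas FedSSO transmits only models. We compare with FedSSO's theorem as stated and use none of its lemmas. Its proof bounds $\nabla f^\top\hat B^{-1}g$ below by a multiple of $\nabla f^\top g$, which eigenvalue bounds alone do not justify.

Stochastic cutting-plane methods (Gladin and Zainullina 2021; Marsden et al. 2025) lose at least a factor $d$ in the noise term under bounded variance. Ghadiri et al. (2024) solve distributed linear programs with $\tilde O(Nd^{3/2}+d^2)$ words. This is the closest precedent for our $N\sqrt d$ term, but it concerns explicit linear constraints without noise.

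We also borrow three ideas:

- sampling a few clients and then collecting the violators (Clarkson 1995);
- Gibbs covariances as interior-point metrics (Kalai and Vempala 2006; Bubeck and Eldan 2015; Abernethy and Hazan 2016);
- inertia with Hessian-driven friction (Alvarez et al. 2002).

Our main new step is one potential inequality that controls both the statistical error and the length of the trajectory in the changing metric.

## 3 Preliminaries

### 3.1 Problem Statement

We minimize $f=\sum_{i=1}^Np_if_i$ on $\mathbb R^d$, where $p_i\ge0$ and $\sum_ip_i=1$. Each $f_i$ is $L$-smooth and $\mu$-strongly convex, with gradient variance at most $\sigma^2$ (Assumptions 1–3 in Section 5). Put $\kappa=L/\mu$.

In a contact, client $i$ receives $x$ and returns $x_\tau$, where
$$x_0=x,\qquad x_{l+1}=x_l-\alpha\nabla f_i(x_l,\zeta_l).$$
The server knows $p,L,\mu,\sigma$ and a number $R$ with $\|\nabla f_i(0)\|\le\mu R$ for all $i$. The minimizer $x^*$ then lies in the ball $\mathcal B=B(0,R)$. On this ball $\|\nabla f_i\|\le2LR$ and $f-f^*\le2LR^2$. Since $f(0)-f^*\le\mu R^2/2$, we assume $\varepsilon\le\mu R^2$.

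The letters $C,c$ denote positive absolute constants that may change between occurrences.

### 3.2 Gibbs Measures and Frames

For a convex function $V$, consider the probability measure $\pi\propto e^{-V}$ on $\mathcal B$. Its covariance plays the role of an inverse Hessian.

**Definition 1 [Frame].** A pair $(z,P)$, with $P$ invertible, is a *$\delta$-frame* for $\pi$ if, for $Y\sim\pi$, the vector $P^{-1}(Y-z)$ has mean of norm at most $\delta$ and covariance within $\delta$ of $I$ in operator norm.

Given a frame, write $|y|=\|P^{-1}y\|$, $|g|_*=\|P^\top g\|$ and $\mathcal E_s=\{y:|y-z|\le s\}$.

The *median* of an odd number of vectors is the one among them that is the centre of the smallest ball containing a majority. If a majority lies within $s$ of some point, then the median lies within $3s$ of that point (Nemirovski and Yudin 1983).

## 4 Methodology

### 4.1 Inspiration

Path following reaches the inverse temperature $t\approx d/\varepsilon$ in about $\sqrt d$ steps of unit local length. A rough count shows why noise is a problem. Staying near the path needs gradient variance about $\mu/t$ at every step, which multiplies the optimal sample cost by $d^{3/2}$. Unfiltered noise instead makes the iterate perform a long random walk.

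We therefore let the iterate leave the central path and give it inertia. The Gibbs measure is tilted so that its mean follows the iterate.

**Parameters.** Let
$$\ell=\lceil C_0\log(3dLR^2/\varepsilon)\rceil,\qquad D=d\ell,\qquad a=1/100,$$
and let $\rho$ be a small absolute constant. A *run* has a target $\varepsilon'\in\{\varepsilon,\ell^3\varepsilon\}$ and uses
$$T=\max\Big\{1,\frac{\sigma^2}{\mu\tau\varepsilon'}\Big\},\quad t_0=\frac{e^{-\ell}}{LR^2},\quad t_*=\frac D{\varepsilon'},\quad J=\lceil\sqrt d\,\ell^5\rceil,$$
$$q=D^{-c_1},\quad S=\frac{D^2}q,\quad\omega=\frac1{2SJ},\quad\beta=D^{-c_2},\quad\theta=D^{-c_3},\quad M=\Big\lceil N+\frac T{\sqrt d\,\ell^6}+D^{c_4}\Big\rceil.$$
After $\rho$, the absolute constants $c_1,c_2,c_3,c_4,C_0$ are chosen in this order, each sufficiently large. For every value of $M$ used, the local step size satisfies
$$0<\alpha\le\frac{\sqrt{\mu\varepsilon}}{2L\tau M(2LR+\sigma)}.$$
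The local steps therefore act almost like a minibatch.

### 4.2 Approximation of Global Gradient

**Copies.** The server treats client $i$ as $\lceil p_iM\rceil$ copies of equal weight. There are at most $2M$ copies, each of weight $\bar p_j\le1/M$. For a copy $j$ of client $i$, put
$$F_j=\bar p_j\Big(f_i-\frac\mu2\|\cdot\|^2\Big),\qquad \hat\nabla F_j(x)=\bar p_j\Big(\frac{x-x_\tau}{\alpha\tau}-\mu x\Big).$$
The function $F_j$ is convex. The *report* $\hat\nabla F_j(x)$ costs one contact.

**Anchors.** Each copy joins the anchor set $\mathcal A$ independently with probability $q$. For $t>0$ and $g\in\mathbb R^d$, define
$$h=\frac\mu2\|\cdot\|^2+\sum_{j\in\mathcal A}F_j,\qquad r=f-h,\qquad V=t\,(h+\langle g,\cdot\rangle),\qquad\pi\propto e^{-V}\text{ on }\mathcal B.$$
Sampling from $\pi$ involves only the anchors (Lemma B.2).

**Census.** The server draws $Y_1,\dots,Y_\ell$ approximately from $\pi$. For each non-anchor $j$, it stores the median $m_j$ of five reports at $z$ and requests one report at each $Y_l$. It calls $j$ *heavy* if
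$$t\,\langle\hat\nabla F_j(Y_l)-m_j,\;Y_l-z\rangle\ge a\theta/2\quad\text{for some }l,\tag{1}$$
and *light* otherwise. Denote these two sets by $\mathcal H$ and $\mathcal I$. Put $H=\sum_{\mathcal H}F_j$ and $\Lambda=\sum_{\mathcal I}F_j$, so that $r=H+\Lambda$.

**Light gradient.** Let $B=\lceil\beta M+\beta T\sqrt{t/t_*}\rceil$. Draw independent uniform indices $j_l\in\mathcal I$ and independent uniform points $U_l$ of the unit ball, and set
$$\hat G=\sum_{j\in\mathcal I}m_j+\frac{|\mathcal I|}B\sum_{l=1}^B\big(\hat\nabla F_{j_l}(x+\omega PU_l)-m_{j_l}\big).\tag{2}$$
If $\mathcal I$ is empty, set $\hat G=0$.

### 4.3 Optimization Using the Covariance Metric

**Algorithm 1 (one run).** Draw $\mathcal A$. Set $t=t_0$, $g=x=w=u_-=0$ and $(z,P)=(0,R(d+2)^{-1/2}I)$. While $t<t_*$, perform an *epoch*:

1. *Calibration.* Draw $D^{25}$ points approximately from $\pi$. Replace $z$ by their mean and $P$ by the square root of their covariance.
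2. Take a census. Set $e=P^{-1}(z-x)$ and $\mathrm{len}=0$.
3. While $\mathrm{len}<\rho$ and $t<t_*$, perform a *step*:
   - Let $b$ be $e$ clipped to length $\frac14\|u_-\|+\beta\sqrt d$, and replace $e$ by $e-b$.
   - Compute $\hat G$ by (2), and put $\bar w=(1-\beta)w+\beta x$.
   - Write $x(u)=x+P(b+u)$ and $w(u)=x+P(b+u)/\beta$. Using Lemma A.2 and the heavy copies, find a $\beta^4$-minimizer $u$, over $\|u\|\le\rho^2$, of
   $$\chi(u)=t\big[H(x(u))+\langle\hat G-g,x(u)\rangle\big]+\frac{\|u\|^2}{2\beta}+\frac{t\mu}4\|w(u)-\bar w\|^2.$$
   - Replace $(x,w,g,u_-)$ by $(x(u),\,w(u),\,g-P^{-\top}u/t,\,u)$.
   - Multiply $t$ by $1+\rho\beta$, and add $\|u\|+\beta\sqrt d$ to $\mathrm{len}$.

Return $x$.

The run aborts and returns $0$ if $|\mathcal A|>4qM$, if $|\mathcal H|>D^{30}S/\theta^2$, or if it needs more than $J$ epochs. It also aborts if a query or iterate leaves $\mathcal B$, or if a subroutine cannot finish within its stated budget.

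**Algorithm 2 (FedSSI).** Put $\varepsilon_1=\ell^3\varepsilon$.

1. Make $\ell$ independent runs with target $\varepsilon_1$. Use Lemma A.2 to find an $\varepsilon_1$-minimizer $y$ of $f$ on the convex hull of their outputs.
2. Make one run with target $\varepsilon$ and output $x$. Put $x'=(1-\ell^{-3})x+\ell^{-3}y$.
3. Obtain an estimate $\hat g$ of $\nabla f(x')$. Return $x'$ if
$$\langle\hat g,x'-y\rangle-\tfrac\mu4\|x'-y\|^2\le\varepsilon_1+\ell^6\varepsilon,\tag{3}$$
and return $y$ otherwise.

To estimate a full gradient in items 1 and 3, use $M=N+\lceil1600T\rceil$, with $T$ computed for the target $\varepsilon_1$. Sum one report from every copy, add the gradient of $\frac\mu2\|\cdot\|^2$, and take the median of $2\ell+1$ repetitions.

## 5 Theoretical Analysis

**Assumption 1 [Smoothness].** Each $f_i$ has an $L$-Lipschitz gradient.

**Assumption 2 [Noise].** Every stochastic gradient uses a fresh independent sample, is unbiased, and satisfies $\mathbb E\|\nabla f_i(x,\zeta)-\nabla f_i(x)\|^2\le\sigma^2$.

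**Assumption 3 [Strong Convexity].** Each $f_i$ is $\mu$-strongly convex.

These assumptions hold throughout. Put $\sigma_0^2=4T\mu\varepsilon'/M^2$. At a census, define the sensitivity of copy $j$ by
$$s_j=t\max_{y\in\mathcal E_a}|\nabla F_j(y)-\nabla F_j(z)|_*.$$

**Lemma 1 [Census].** Except with probability $D^{-20}$, the anchor set has size at most $4qM$ and has the following property. Any census that starts from an $a$-frame satisfies, with conditional probability at least $1-CD^{-20}$,
$$|\mathcal H|\le\frac{D^{30}S}{\theta^2},\qquad\max_{\mathcal I}s_j\le\theta,\qquad\sum_{\mathcal I}s_j\le S,\qquad\sum_{j\notin\mathcal A}\|m_j-\nabla F_j(z)\|^2\le CM\sigma_0^2.$$

**Lemma 2 [Tracking].** Suppose every calibration so far has returned a $\rho^2$-frame. Then, throughout the current epoch, $(z,P)$ is an $a$-frame for the current $\pi$. The iterate $x$ and all candidates $x(u)$ lie in $\mathcal E_{2\rho}$, and $t$ at most doubles.

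**Lemma 3 [One Run].** A run makes at most $C(T+\ell^6N\sqrt d)+D^C$ contacts. There is an event $\mathcal G$ with $\mathbb P(\mathcal G)\ge1-\ell^{-6}$ such that its output satisfies $\mathbb E[(f(x)-f^*)\mathbf 1_{\mathcal G}]\le C\varepsilon'$.

**Theorem 1 [Global Convergence].** Let Assumptions 1–3 hold in the model of Section 3.1, with any $N,d,\tau\ge1$ and any weights. Let $0<\varepsilon\le\mu R^2$ and $\ell_\varepsilon=\log(3dLR^2/\varepsilon)$. FedSSI, run with accuracy $c\varepsilon$, returns $\hat x$ with $\mathbb Ef(\hat x)-f^*\le\varepsilon$. It always makes at most
$$C\Big(\frac{\sigma^2}{\mu\tau\varepsilon}+N\sqrt d\,\ell_\varepsilon^7+(d\ell_\varepsilon)^C\Big)$$
contacts.

The next statement has the form of FedSSO's theorem.

**Corollary 1.** In the same setting, for every $k\ge1$ known in advance, $Nk$ contacts suffice for
$$\mathbb Ef(\hat x)-f^*\le\frac{C\sigma^2}{\mu N\tau k}+3dLR^2\exp\Big(-c\min\Big\{\Big(\frac k{\sqrt d}\Big)^{1/7},\frac{(Nk)^c}d\Big\}\Big).$$

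For the lower bound, a contact may consist of any $\tau$ adaptive gradient queries to one client, with all answers shared.

**Theorem 2 [Lower Bound].** Let the weights be equal, $N\ge d$, and $\varepsilon\le c\mu R^2/(N+\kappa)^2$. Suppose a randomized algorithm makes at most $K$ contacts and has expected error at most $\varepsilon$ on every instance with parameters $L,\mu,\sigma,R$. Then
$$K\ge c\Big(\frac{\sigma^2}{\mu\tau\varepsilon}+N+\min\Big\{\sqrt{N\kappa},\;N\sqrt{\frac d{\log(2Nd\tau)}}\Big\}\Big).$$

**Remark 1.** Under the hypotheses of Theorem 2, Theorem 1 is tight up to logarithms when $\kappa\ge Nd$ and $N\ge(d\ell_\varepsilon)^C$. Its noise term is tight up to a constant. When $\kappa\le Nd$, the bound of Kulunchakov and Mairal already matches Theorem 2 up to logarithms.

## 6 Evaluation

The comparison is analytical. We report no experiments.

### 6.1 Communication evaluation

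The table lists contact bounds for equal weights, up to constants, with $T_\varepsilon=\sigma^2/(\mu\tau\varepsilon)$.

| Method | Noise term | Remaining terms |
|---|---|---|
| FedSSO, stated bound | at least $N\kappa^2T_\varepsilon$ | proportional to $N/\varepsilon$ |
| Accelerated minibatch SGD | $T_\varepsilon$ | $\tilde O(N\sqrt\kappa)$ |
| Kulunchakov and Mairal | $T_\varepsilon$ | $\tilde O(N+\sqrt{N\kappa})$ |
| Mini-batched cutting planes | $\tilde O(dT_\varepsilon)$ | $\tilde O(Nd)$ |
| **FedSSI** | $T_\varepsilon$ | $\tilde O(N\sqrt d+\mathrm{poly}(d))$ |

For example, take $T_\varepsilon=N\sqrt d$, $\kappa=Nd^3$ and $N\ge(d\ell_\varepsilon)^C$. Every earlier bound in the table is at least of order $Nd^{3/2}$, while ours is $\tilde O(N\sqrt d)$.

These bounds measure total traffic. FedSSI uses $\mathrm{poly}(d\ell)$ sequential exchanges, and anchors and heavy clients may be contacted much more often than the average client.

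### 6.2 Memory evaluation

Clients store what they store in FedAvg and keep no state between contacts. The server stores a $d\times d$ matrix, one vector per copy, and the working data of its subroutines.

## 7 Conclusion

For smooth, strongly convex clients running local SGD, a server that selects clients can attain the optimal noise cost with $\tilde O(N\sqrt d+\mathrm{poly}(d))$ further contacts. This is optimal up to logarithms at high accuracy with many clients and severe ill-conditioning. Our analysis does not determine the smallest possible additive polynomial.

# Appendices

Appendix A collects tools, Appendix B treats frames and the census, Appendix C proves convergence, and Appendix D proves the lower bound.

## A Preliminary

### A.1 Notations

"Polynomial" means at most a fixed power of $D$. The constant $C_0$ is chosen last. Hence $\ell$ exceeds every constant that is independent of $C_0$, and $0.7^\ell$ is smaller than every inverse polynomial that we use. Also $\kappa\le LR^2/\varepsilon\le e^\ell$.

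The values of $t$ follow a deterministic schedule. Since $0<\log(t_*/t_0)\le3\ell$, a complete run has $n\le C\ell/\beta$ steps. If $t_k$ is the value at step $k$, a geometric sum gives
$$\sum_{k=1}^n\beta\sqrt{t_k/t_*}\le C.\tag{4}$$

### A.2 Properties of Log-Concave Measures

We use the following published results.

**(F1)** A one-dimensional marginal $X$ of a log-concave density satisfies $\mathbb P(X\ge\mathbb EX)\ge1/e$. Its density is at most $(\operatorname{Var}X)^{-1/2}$, and $\mathbb P(|X|>s\sqrt{\mathbb EX^2})\le e^{1-s}$. In particular, $\mathbb EX^4\le C(\mathbb EX^2)^2$. (Lovász and Vempala 2007, Section 5.)

**(F2)** If a log-concave law gives $B(0,s)$ mass at least $3/4$, then $\mathbb E\|Y\|^2\le Cs^2$. (Borell 1974.)

**(F3)** Let $Y$ have density proportional to $e^{-V}$ on a convex set in $\mathbb R^d$, with $V$ convex. Then $\operatorname{Var}V(Y)\le d$ (Fradelizi, Madiman and Wang 2016). If $V$ is $\lambda$-strongly convex, then $\operatorname{Cov}Y\preceq I/\lambda$ (Brascamp and Lieb 1976).

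**(F4)** Let $U$ be convex with $L'$-Lipschitz gradient, and let $\pi_U\propto e^{-U}$. Start from $y_0=0$ and iterate $y_{k+1}=y_k-\gamma\nabla U(y_k)+\sqrt{2\gamma}\,\mathcal N(0,I)$. Suppose that $\gamma\le\min\{\delta/(2L'd),1/L'\}$ and $n'\ge\mathbb E_{\pi_U}\|Y\|^2/(\gamma\delta)$. Then a uniformly chosen iterate among $y_1,\dots,y_{n'}$ has KL divergence at most $\delta$ from $\pi_U$. (Durmus, Majewski and Miasojedow 2019, Corollary 7.)

By (F3), every $a$-frame for our measure $\pi$ satisfies
$$t\mu\|P\|^2\le2.\tag{5}$$

### A.3 Algorithm Details

**Lemma A.1 [Reports].** Conditionally on the past, the error of a report at $x\in\mathcal B$ has second moment at most $\sigma_0^2$ and mean of norm at most $\sigma_0/M$. A sum of $m\le2M$ reports at points fixed beforehand has mean squared error at most $2m\sigma_0^2$.

**Proof.** Put $\delta_l=(\mathbb E\|x_l-x\|^2)^{1/2}$. Then
$$\delta_{l+1}\le(1+\alpha L)\delta_l+\alpha(2LR+\sigma).$$
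Since $\alpha L\tau\le1/2$, we get $L\delta_l\le2L\alpha\tau(2LR+\sigma)\le\sqrt{\mu\varepsilon}/M$ for $l\le\tau$.

Thus $(x-x_\tau)/(\alpha\tau)-\nabla f_i(x)$ has two parts. One is a martingale average with second moment at most $\sigma^2/\tau\le T\mu\varepsilon'$. The other is a drift with root mean square at most $\sqrt{\mu\varepsilon}/M$. Multiplying by $\bar p_j\le1/M$ proves the first claim. Independence bounds the mean squared error of the sum by $m\sigma_0^2+m^2\sigma_0^2/M^2\le2m\sigma_0^2$. ∎

Within a run, (5) and $T\le M\sqrt d\,\ell^6$ show that, for $t\le t_*$,
$$t^2\|P\|^2\sigma_0^2\le8DT/M^2\le v:=D^8/M.\tag{6}$$
So $v$ bounds the mean squared error of a report in the norm $t|\cdot|_*$.

The next lemma is the centre-of-gravity method with an accuracy certificate (Nemirovski, Onn and Rothblum 2010).

**Lemma A.2 [Inexact Cutting Planes].** Let $\psi$ be differentiable and $\lambda$-strongly convex on a known compact convex set $\mathcal K$ of dimension $m$, with $\|\nabla\psi\|\le G$. There is a procedure with $O(m\log(2+G^2/(\lambda\delta)))$ gradient queries in $\mathcal K$ that returns a $\delta$-minimizer whenever every answer has error at most $\sqrt{\lambda\delta}$.

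**Proof.** Work in the affine hull of $\mathcal K$. Query the centroid $y_j$ of the current body, receive $\hat g_j$, and keep the points with $\langle\hat g_j,y_j-y\rangle\ge0$. Stop if this affine function vanishes on $\mathcal K$. Otherwise (F1) shows that the volume shrinks by a factor $1-1/e$.

The diameter of $\mathcal K$ is at most $2G/\lambda$. So these affine functions are bounded on $\mathcal K$ by $W=2G(G+\sqrt{\lambda\delta})/\lambda$. Suppose all of them exceed $\delta/2$ at some $y\in\mathcal K$. Then $(1-s)y+s\mathcal K$ survives every cut, where $s=\delta/(\delta+2W)$. This is impossible after $O(m\log(2/s))$ cuts.

By the minimax theorem there are therefore convex weights $\gamma_j$, determined by the answers, with
$$\sum_j\gamma_j\langle\hat g_j,y_j-y\rangle\le\delta/2\quad\text{for all }y\in\mathcal K.$$
Strong convexity gives
$$\psi(y_j)-\psi(y)\le\langle\hat g_j,y_j-y\rangle+\sqrt{\lambda\delta}\,\|y_j-y\|-\tfrac\lambda2\|y_j-y\|^2\le\langle\hat g_j,y_j-y\rangle+\tfrac\delta2.$$
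Return $\sum_j\gamma_jy_j$. ∎

## B Frame and Census Analysis

**Difficulty Analysis.** A few unknown clients may be very nonlinear near the iterate. The probes must reveal all of them without flagging too many others, although the probes depend on the anchors.

### B.1 Geometry and Sampling

**Lemma B.1.** Let $(z,P)$ be an $a$-frame for $\pi$, let $Y\sim\pi$, and put $V_{\min}=\min_{\mathcal B}V$.

1. $\mathcal E_{3a}\subseteq\mathcal B$, and every convex $\phi:\mathbb R^d\to\mathbb R$ satisfies $\mathbb P(\phi(Y)\ge\max_{\mathcal E_{3a}}\phi)\ge0.3$.
2. $V-V_{\min}\le4d$ on $\mathcal E_{3a}$. Also $|\nabla V(z)|_*\le4d/(3a)$ and $\mathbb E\langle\nabla V(Y)-\nabla V(z),Y-z\rangle\le3d$.
3. $|y-z|\le C(V(y)-V_{\min}+D)$ for all $y\in\mathcal B$.

**Proof.** Use the coordinates $P^{-1}(y-z)$, and normalize $V_{\min}=0$.

(1) By (F1), a closed half-space that meets $B(0,3a)$ has mass at least $1/e-4a/\sqrt{1-a}\ge0.3$. Separation gives the inclusion. For the second claim, use the half-space defined by a subgradient of $\phi$ at its maximizer on this ball.

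(2) For $y_0$ in the support, apply the divergence theorem to $e^{-V(y)}(y-y_0)$. The boundary term is nonnegative, so
$$\mathbb E\langle\nabla V(Y),Y-y_0\rangle\le d.$$
Convexity now gives $\mathbb EV(Y)\le d$, and part 1 gives $V\le d/0.3\le4d$ on $B(0,3a)$. The gradient bound follows by convexity. The last expectation is at most $d+a\|\nabla V(0)\|\le3d$.

(3) Since $\mathbb E\|Y\|^2\le2d$, the normalizing integral is at most $2\operatorname{vol}B(0,2\sqrt d)$. By convexity, $B(y/2,a)$ lies in the support and $V\le V(y)/2+2d$ on it. Bounding its mass below in this way, and above by (F1), gives
$$\tfrac12e^{-V(y)/2-2d}\big(a/(2\sqrt d)\big)^d\le\exp\big(1-(\|y\|/2-a)/2\big).$$
Take logarithms. ∎

An *anchor query* collects one report from each anchor at a common point. The next proof uses Langevin sampling on a Moreau envelope, as in Brosse et al. (2017).

**Lemma B.2 [Sampling].** Suppose $|\mathcal A|\le4qM$, $t\le t_*$, and an $a$-frame is known. The server can draw a point whose conditional law is within total variation $\delta=D^{-50}$ of $\pi$. It uses a polynomial number of anchor queries, and this polynomial does not depend on $c_1,\dots,c_4$. Calibration returns a $\rho^2$-frame except with probability $D^{-20}$.

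**Proof.** Use frame coordinates, call the support $\mathcal K$, and normalize $V_{\min}=0$. Put $s=\delta/(28d)$, $\lambda=a^2s^3$, and
$$V_\lambda(y)=\min_{y'\in\mathcal K}\big\{V(y')+\|y-y'\|^2/(2\lambda)\big\}.$$
Write $\operatorname{prox}(y)$ for the minimizer. The function $V_\lambda$ is convex, has minimum $0$, and has the $1/\lambda$-Lipschitz gradient $(y-\operatorname{prox}(y))/\lambda$. Let $\pi_\lambda\propto e^{-V_\lambda}$. Let $Z$ and $Z_\lambda$ be the normalizers of $\pi$ and $\pi_\lambda$.

*The two measures are close.* If $V_\lambda(y)<1/(2s)$, then $\|y-\operatorname{prox}(y)\|\le as$. In that case $(1-s)y\in(1-s)\operatorname{prox}(y)+sB(0,a)\subseteq\mathcal K$, and so
$$V((1-s)y)\le V_\lambda(y)+4sd.$$
The divergence argument of Lemma B.1 gives $\mathbb E_{\pi_\lambda}V_\lambda\le d$. Hence the remaining points have $\pi_\lambda$-mass at most $2sd$, and
$$(1-2sd)Z_\lambda\le e^{4sd}(1-s)^{-d}Z.$$
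Since $\pi_\lambda\ge(Z/Z_\lambda)\pi$, their total variation distance is at most $1-Z/Z_\lambda\le7sd=\delta/4$. By (F2), $\pi_\lambda$ has second moment at most $Cd$.

*The exact chain.* By (F4) and Pinsker's inequality, polynomially many Langevin steps of inverse polynomial size $\gamma\le\lambda$ give a law within $\delta/4$ of $\pi_\lambda$. The map $\operatorname{prox}$ is nonexpansive and $\|\operatorname{prox}(0)\|^2\le8\lambda d\le1$. Thus $\|\operatorname{prox}(y)\|\le\|y\|+1$, and a step increases $\|y\|$ by at most $1$ plus the norm of the Gaussian increment. By Markov's inequality, the chain stays within a polynomial radius except with probability $\delta/4$.

*Implementation.* Within this radius, compute $\operatorname{prox}(y)$ by Lemma A.2 on $\mathcal K\cap B(0,\|y\|+1)$. By (5), $V$ is $2\kappa$-smooth in these coordinates. With Lemma B.1(2), this bounds all gradients by $e^{O(\ell)}$. Any fixed inverse polynomial accuracy therefore needs $O(D)$ queries with inverse polynomial error.

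An anchor query has mean squared error at most $2|\mathcal A|v\le8qD^8$. For large $c_1$, Chebyshev's inequality makes all answers sufficiently accurate except with probability $\delta/8$. Gaussians with covariance $2\gamma I$ and means at distance $\Delta$ differ by at most $\Delta/\sqrt\gamma$ in total variation. Coupling the two chains step by step thus costs at most another $\delta/8$.

*Calibration.* Couple the $D^{25}$ draws with independent exact samples. By (F1), $\mathbb E\|Y\|^4\le Cd^2$. Chebyshev's inequality shows that the empirical first and second moments have error at most $c\rho^2$, except with probability $Cd^2/D^{25}$. ∎

We take $c_1$ so large that a run makes at most $1/q$ anchor queries. This is possible because sampling occurs only at the start of an epoch, and $J$ does not depend on $q$.

### B.2 Proof of Lemma 1

Write $\mathrm{cur}_j(x,y)=\langle\nabla F_j(y)-\nabla F_j(x),y-x\rangle\ge0$.

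*The anchors control all copies.* For fixed numbers $\gamma_j\in[0,1]$,
$$\mathbb E\exp\Big(-\sum_{\mathcal A}\gamma_j\Big)\le\exp\Big(-\frac q2\sum_j\gamma_j\Big).$$
Hence $\frac q2\sum_j\gamma_j\le\sum_{\mathcal A}\gamma_j+CD$ except with probability $e^{-CD}$.

Apply this to $\gamma_j=\min\{1,t\,\mathrm{cur}_j(x,y)\}$. Let $t$ range over the values $2^it_0\le t_*$, and let $x,y$ range over a net of $\mathcal B$ with mesh $1/(8t_*LR)$. There are $e^{O(D)}$ choices. Rounding $x$ and $y$ to the net changes the numbers $t\,\mathrm{cur}_j$ by at most $1$ in total, and rounding $t$ costs a factor $2$. So, except with probability $e^{-D}$,
$$\sum_j\min\{1,t\,\mathrm{cur}_j(x,y)\}\le\frac Cq\Big(t\sum_{\mathcal A}\mathrm{cur}_j(x,y)+D\Big)\tag{7}$$
for all $x,y\in\mathcal B$ and $t\in[t_0,t_*]$. Also $\mathbb P(|\mathcal A|>4qM)\le1/(2qM)$ by Chebyshev's inequality. Fix an anchor set that satisfies (7) and the size bound.

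*Total sensitivity.* We have $t\sum_{\mathcal A}\mathrm{cur}_j(z,Y)\le\langle\nabla V(Y)-\nabla V(z),Y-z\rangle$. By (7) and Lemma B.1(2),
$$\mathbb E\sum_j\min\{1,t\,\mathrm{cur}_j(z,Y)\}\le CD/q\le S.\tag{8}$$
The function $t[F_j(y)-F_j(z)-\langle\nabla F_j(z),y-z\rangle]$ is convex and nonnegative, and it is at most $t\,\mathrm{cur}_j(z,y)$. Its gradient has dual norm $s_j$ somewhere in $\mathcal E_a$, so it reaches $as_j$ in $\mathcal E_{2a}$. Lemma B.1(1) gives
$$\mathbb P\big(t\,\mathrm{cur}_j(z,Y)\ge as_j\big)\ge0.3.\tag{9}$$
By (8) and (9), $\sum_j\min\{1,s_j\}\le CD/q\le S$.

*Stored gradients.* The error of $m_j$ exceeds $3s\sigma_0$ only if three of the five reports have error above $s\sigma_0$. This has probability at most $10s^{-6}$. The errors of the $m_j$ are therefore independent with fourth moments at most $C\sigma_0^4$. Chebyshev's inequality gives the last claim of the lemma except with probability $C/M$.

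*Classification.* Couple the probes with independent exact samples, at a cost of $\ell D^{-50}$. By (6), the left side of (1) estimates $t\,\mathrm{cur}_j(z,Y_l)$ with mean squared error at most $Cvd$. It errs by more than $a\theta/4$ with probability at most $Cvd/\theta^2$.

At most $S/\theta$ copies have $s_j>\theta$. By (9), the probability that any of them is declared light is at most
$$(S/\theta)\big(0.7^\ell+C\ell vd/\theta^2\big)\le D^{-20},$$
for large $c_4$ and $C_0$. Outside this event, both claims about $\mathcal I$ hold.

A heavy copy has either a true value of at least $a\theta/4$ or an inaccurate estimate. By (8) and $Mv=D^8$,
$$\mathbb E|\mathcal H|\le\ell\big(4S/(a\theta)+CMvd/\theta^2\big)\le D^{10}S/\theta^2.$$
Markov's inequality finishes the proof. ∎

## C Convergence Analysis

**Difficulty Analysis.** We need two estimates at once. The error must have the optimal dependence on Euclidean noise, and the trajectory must be short in the changing frame. Lemma C.2 supplies both.

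### C.1 Proof of Lemma 2

Initially $\pi$ has density within a factor $1\pm Ce^{-\ell}$ of uniform on $\mathcal B$. So the initial pair is a $\rho^2$-frame, and $\|e\|\le C\rho^2$ after the first calibration. We show by induction that this bound holds at the start of every epoch.

Fix an epoch and use its frame coordinates. Throughout it, $\mathrm{len}\le2\rho$, so $t$ grows by a factor at most $e^{2\rho^2}\le2$.

A step first adds $-\langle u,\cdot\rangle$ to $V$, up to a constant, and then multiplies $V$ by $1+\rho\beta$. Interpolate each change linearly. Along the interpolation, the mean $m$ and covariance $\Sigma$ satisfy
$$\dot m=-\operatorname{Cov}(Y,\dot V),\qquad y^\top\dot\Sigma y=-\operatorname{Cov}\big(\langle y,Y-m\rangle^2,\dot V\big).$$
While $\Sigma\preceq2I$, the standard deviation of $\dot V$ is at most $\sqrt2\|u\|$ in the first change. By (F3), it is at most $\rho\beta\sqrt d$ in the second. The fourth-moment bound in (F1) now shows that $\Sigma$ changes by at most $C\rho$ over the epoch. By continuity, $\|\Sigma-I\|\le C\rho$ throughout.

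In the first change $\dot m=\Sigma u$, and in the second $\|\dot m\|\le\sqrt2\rho\beta\sqrt d$. Summing over the steps made so far in the epoch gives
$$\Big\|m-\sum u\Big\|\le C\rho^2.\tag{10}$$
Thus $(z,P)$ remains an $a$-frame when $\rho$ is small.

By construction $P^{-1}(x-z)=\sum u-e$, and $\|e\|$ does not increase. Hence $x$ and every candidate lie in $\mathcal E_{2\rho}$.

When $\mathrm{len}$ reaches $\rho$, the clipping lengths used in the epoch sum to at least $(\rho-\rho^2)/4$. This exceeds the initial value of $\|e\|$, so now $e=0$. By (10), $x$ is within $C\rho^2$ of the mean of $\pi$. The old and new frames approximate the same covariance, so the next epoch starts with $\|e\|\le C\rho^2$. The constant comes from (10) and does not grow with the induction. ∎

### C.2 Errors in One Step

Let $\bar\Lambda(y)=\mathbb E\Lambda(y+\omega PU)$, with $U$ uniform on the unit ball. Suppose the conclusions of Lemmas 1 and 2 hold. Then $t|\nabla\Lambda(y)-\nabla\Lambda(z)|_*\le2S$ on $\mathcal E_a$. For $y,y'\in\mathcal E_{2\rho}$, this gives
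$$0\le t(\bar\Lambda(y)-\Lambda(y))\le2S\omega=1/J,\tag{11}$$
$$t\bar\Lambda(y')\le t\big[\bar\Lambda(y)+\langle\nabla\bar\Lambda(y),y'-y\rangle\big]+(Sd/\omega)|y'-y|^2,\tag{12}$$
$$t\big[\bar\Lambda(y)+\langle\nabla\bar\Lambda(y),x^*-y\rangle\big]\le t\Lambda(x^*)+1.\tag{13}$$
To verify these, subtract the linear function $\langle\nabla\Lambda(z),\cdot\rangle$ from $\Lambda$.

- Jensen's inequality and the Lipschitz bound give (11).
- Uniform laws on balls of radius $\omega$ with centres at distance $s$ differ by at most $ds/(2\omega)$ in total variation. So $t\nabla\bar\Lambda$ is $2Sd/\omega$-Lipschitz in the frame norms, which gives (12).
- Averaging the tangent inequality of $\Lambda$ at $y+\omega PU$ gives (13).

Call each of the following an *incident*:

- the anchor set or a census fails the conclusion of Lemma 1;
- a calibration fails to return a $\rho^2$-frame;
- a step fails the last assertion of the next lemma.

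**Lemma C.1.** Condition on the past before a step, with no earlier incident. Then $\hat G=\nabla\bar\Lambda(x)+\xi+\eta$, where
$$\mathbb E\xi=0,\qquad\mathbb E\|\xi\|^2\le CT\mu\varepsilon'/B.$$
Except with probability $D^{-20}/n$, we have $t|\eta|_*\le\beta$ and the step finds a $\beta^4$-minimizer of $\chi$.

**Proof.** Put $\delta_j=m_j-\nabla F_j(z)$. Let $\epsilon_l$ be the error of the $l$-th fresh report in (2), and let $\bar\epsilon_l$ be its mean given $(j_l,U_l)$. Define
$$\xi=\sum_{\mathcal I}\delta_j+\frac{|\mathcal I|}B\sum_l(\epsilon_l-\bar\epsilon_l-\delta_{j_l}).$$
It has mean zero. By Lemma 1, its second moment is at most $CM^2\sigma_0^2/B\le CT\mu\varepsilon'/B$.

The remainder $\eta$ is the centred average of the vectors $|\mathcal I|(\nabla F_{j_l}(x+\omega PU_l)-\nabla F_{j_l}(z))$, plus the average of the vectors $|\mathcal I|\bar\epsilon_l$. Since $\sum_{\mathcal I}s_j^2\le\theta S$, $B\ge\beta M$ and $\|\bar\epsilon_l\|\le\sigma_0/M$,
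$$\mathbb E(t|\eta|_*)^2\le C(\theta S/\beta+v).$$
For large $c_3$ and $c_4$, Chebyshev's inequality gives the claim about $\eta$.

The function $\chi$ is $1/\beta$-strongly convex. Its gradient is at most $e^{O(\ell)}$ for the following reasons:

- $\nabla h$, $\nabla H$ and $\nabla\bar\Lambda$ are at most $2LR$ at the points involved, and (5) applies;
- $tg=\nabla V(z)-t\nabla h(z)$ is controlled by Lemma B.1(2);
- $w(u)$ and $\bar w$ have norm at most $3R/\beta$;
- $\mathbb E(t|\xi|_*)^2\le CDT/(\beta M)$ is polynomial, so $t|\xi|_*$ is polynomial except with probability $D^{-21}/n$.

Lemma A.2 therefore needs $O(D)$ queries with error at most $\beta^{3/2}$. One report from each heavy copy has total mean squared error at most $2|\mathcal H|v$. The bound on $|\mathcal H|$ does not depend on $c_4$. For large $c_4$, Chebyshev's inequality and a union bound finish the proof. ∎

Sum the conditional probabilities of a first incident over at most $J$ epochs and $n$ steps. This gives
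$$\mathbb P(\text{some incident})\le CJD^{-20}\le\ell^{-7}.\tag{14}$$

### C.3 The Potential

Put $\bar r=H+\bar\Lambda$ and $\Gamma=\ell^7D$. Define
$$\Psi=t\big[\bar r(x)-r(x^*)-\langle g,x-x^*\rangle\big]+4d,\qquad\mathcal L=\Psi+\frac{t\mu}4\|w-x^*\|^2+\frac{\|u_-\|^2}{8\beta}.$$
In the absence of incidents, $\bar r(x)\ge r(x)$ and $V(x)\le V_{\min}+4d$. Since $f=h+r$, it follows that
$$\Psi\ge t(f(x)-f^*)+V(x^*)-V_{\min}\ge\frac{t\mu}2\|x-x^*\|^2.\tag{15}$$
By convexity of the squared norm,
$$\frac{t\mu}4\|\bar w-x^*\|^2\le(1-\beta)\frac{t\mu}4\|w-x^*\|^2+\frac\beta2\Psi\le\mathcal L.\tag{16}$$

**Lemma C.2 [Global One Step].** Suppose a step starts with $\mathcal L\le\Gamma$ and no incident occurs up to its end. The new potential $\mathcal L^+$ satisfies
$$\mathcal L^++\frac{\|u\|^2}{8\beta}\le\mathcal L+10\beta d+(1+\rho\beta)X,\qquad X=t\beta\langle\xi,x^*-\bar w\rangle+\frac{t\beta^2}\mu\|\xi\|^2.$$

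**Proof.** Write $x'=x(u)$ and $w'=w(u)$.

*A feasible comparison point.* Put $\tilde u=\beta P^{-1}(x^*-x)-b$. Then
$$w(\tilde u)=x^*,\qquad\tilde x:=x(\tilde u)=(1-\beta)x+\beta x^*,\qquad x'-\tilde x=\beta(w'-x^*)=P(u-\tilde u).$$
By (15) and Lemma B.1(3), $|x^*-x|\le C\Gamma$. Hence, for large $c_2$,
$$\|\tilde u\|\le C\beta\Gamma+\rho^2/4+\beta\sqrt d\le\rho^2.$$

*Approximate optimality.* The function $\chi$ is a convex function plus the quadratic form
$$\mathcal Q(y)=\frac{\|y\|^2}{2\beta}+\frac{t\mu}{4\beta^2}\|Py\|^2.$$
By (5), $\mathcal Q(\tilde u-u)\le\beta^{-2}$. Comparing $u$ with $u+s(\tilde u-u)$ gives
$$\chi(u)-\beta^4\le(1-s)\chi(u)+s\chi(\tilde u)-s(1-s)\mathcal Q(\tilde u-u).$$
Take $s=\beta^3$ to get $\chi(u)\le\chi(\tilde u)-\mathcal Q(\tilde u-u)+2\beta$. Expanded, this reads
$$t\big[H(x')-H(\tilde x)+\langle\hat G-g,x'-\tilde x\rangle\big]\le\frac{\langle u,\tilde u-u\rangle}\beta+A+2\beta,\tag{17}$$
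where
$$A=\frac{t\mu}4\big(\|\bar w-x^*\|^2-\|w'-\bar w\|^2-\|w'-x^*\|^2\big).$$

*Function values.* Convexity gives $H(\tilde x)\le(1-\beta)H(x)+\beta H(x^*)$. For large $c_2$ we have $Sd/\omega\le1/(4\beta)$, so (12) and (13) give
$$t\big[\bar\Lambda(x')-(1-\beta)\bar\Lambda(x)-\beta\Lambda(x^*)\big]\le t\langle\nabla\bar\Lambda(x),x'-\tilde x\rangle+\frac{\|u+b\|^2}{4\beta}+\beta.\tag{18}$$
Also $t|\langle\eta,x'-\tilde x\rangle|\le\beta$.

Let $\Psi'$ be the value of $\Psi$ after $x$ and $g$ are updated, but before $t$ is. The update of $g$ contributes $\langle u,P^{-1}(x'-x^*)\rangle$ to it. Adding (17) and (18) therefore yields
$$\begin{aligned}\Psi'-4d\le{}&(1-\beta)(\Psi-4d)+A-t\beta\langle\xi,w'-x^*\rangle+4\beta\\&+\frac{\langle u,\tilde u-u\rangle}\beta+\langle u,P^{-1}(x'-x^*)\rangle+\frac{\|u+b\|^2}{4\beta}.\end{aligned}\tag{19}$$

*Friction.* We have $P^{-1}(x'-x^*)=u+b-(\tilde u+b)/\beta$. So $\tilde u$ cancels from the two inner products in the second line of (19), and their sum is
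$$-\frac{1-\beta}\beta\langle u,u+b\rangle=\frac{1-\beta}{2\beta}\big(\|b\|^2-\|u\|^2-\|u+b\|^2\big).$$
Since $\beta\le1/2$ and $\|b\|^2\le\|u_-\|^2/8+2\beta^2d$, the second line of (19) is at most
$$\frac{\|u_-\|^2}{16\beta}+\beta d-\frac{\|u\|^2}{4\beta}.$$

*Noise.* Young's inequality gives
$$-t\beta\langle\xi,w'-x^*\rangle-\frac{t\mu}4\|w'-\bar w\|^2\le X.$$
Substituting these two bounds and (16) into (19), we obtain
$$\Psi'+\frac{t\mu}4\|w'-x^*\|^2+\frac{\|u\|^2}{4\beta}\le(1-\beta/2)\mathcal L+9\beta d+X.$$
The update of $t$ multiplies $\Psi'-4d$ and the second term by $1+\rho\beta$. Thus $\mathcal L^++\|u\|^2/(8\beta)$ is at most $1+\rho\beta$ times the left side. Finally, $(1+\rho\beta)(1-\beta/2)\le1$ and $\mathcal L\ge0$. ∎

### C.4 Proof of Lemma 3

*Contacts.* The abort rules make the following bounds deterministic.

- The anchors use at most $4qM\cdot(1/q)=4M$ contacts.
- The censuses use at most $2M(\ell+5)J\le C\sqrt d\,\ell^6M$.
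- The light batches use at most $n+C\ell M+CT$, by (4).
- The heavy copies use at most $CnD\cdot D^{30}S/\theta^2$, which is polynomial.

The definition of $M$ now gives the claimed total.

*Stopping.* Let $\mathcal L_k$ be the potential before step $k$, let $\mathcal L_{n+1}$ be the final potential, and put
$$\mathcal Z_k=\mathcal L_k+\sum_{j<k}\frac{\|u_j\|^2}{8\beta}.$$
We have $\mathcal Z_1\le4d+2$. By (11), a new census increases the potential by at most $1/J$. All censuses together therefore increase it by at most $1$.

Let $I_k$ indicate that step $k$ is reached with no earlier incident and with $\mathcal Z_j\le\Gamma$ for all $j\le k$. It is determined before the batch of step $k$ is drawn. Define
$$\mathcal M_k=\sum_{j\le k}I_jt_j\beta\langle\xi_j,x^*-\bar w_j\rangle,\qquad W=\sum_{j\le n}I_j\frac{t_j\beta^2}\mu\|\xi_j\|^2.$$
By Lemma C.1, $\mathcal M_k$ is a martingale. That lemma and (4) also give
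$$\mathbb EW\le C\varepsilon'\sum_j\beta\sqrt{t_jt_*}\le C\varepsilon't_*=CD.$$
By (16), $\mathbb E\mathcal M_n^2\le4\Gamma\,\mathbb EW\le C\Gamma D$.

Let $\mathcal G$ be the event that there is no incident, that $W\le\Gamma/8$, and that $\max_k|\mathcal M_k|\le\Gamma/8$. By (14) and the inequalities of Markov and Doob,
$$\mathbb P(\mathcal G^c)\le\ell^{-7}+CD/\Gamma\le C\ell^{-7}\le\ell^{-6}.$$

*The run finishes on $\mathcal G$.* Suppose $I_1=\dots=I_k=1$. Summing Lemma C.2 gives
$$\mathcal Z_{k+1}\le CD+(1+\rho\beta)(\mathcal M_k+W)\le\Gamma.\tag{20}$$
This holds both before and after a possible new census. By Cauchy–Schwarz, the number of completed epochs is at most
$$\frac1\rho\sum_{j\le k}\big(\|u_j\|+\beta\sqrt d\big)\le\frac1\rho\big(\sqrt{8\beta n\Gamma}+n\beta\sqrt d\big)\le C\sqrt d\,\ell^{9/2}<J-1.$$
The epoch limit is not reached, so the induction continues through step $n$.

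*Expected error.* Since $\mathbb E\mathcal M_n=0$,
$$\mathbb E[\mathcal M_n\mathbf 1_{\mathcal G}]=-\mathbb E[\mathcal M_n\mathbf 1_{\mathcal G^c}]\le\sqrt{C\Gamma D\ell^{-7}}\le CD.$$
The final value of $t$ is at least $t_*$. By (15) and (20),
$$\mathbb E[(f(x)-f^*)\mathbf 1_{\mathcal G}]\le CD/t_*=C\varepsilon'.\qquad∎$$

### C.5 Proof of Theorem 1

By Lemma A.1, one repetition of a full-gradient estimate has mean squared error at most $\mu\varepsilon_1/100$. It errs by more than $\sqrt{\mu\varepsilon_1}/3$ with probability at most $0.09$. The median therefore has error at most $\sqrt{\mu\varepsilon_1}$, except with probability $2^{2\ell+1}0.09^{\ell+1}\le e^{-\ell}$.

The convex hull in Algorithm 2 has dimension less than $\ell$. So $O(\ell^2)$ full gradients are needed, and they cost
$$O\Big(\ell^3\Big(N+\frac{\sigma^2}{\mu\tau\varepsilon_1}\Big)\Big)=O\Big(\ell^3N+\frac{\sigma^2}{\mu\tau\varepsilon}\Big)$$
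contacts. Adding the costs of the $\ell+1$ runs from Lemma 3 gives the stated bound.

By Lemma 3 and Markov's inequality, each of the first $\ell$ runs has error at most $C\varepsilon_1$ with probability at least $1/2$. Hence all full-gradient estimates are accurate and $f(y)-f^*\le C\varepsilon_1$, except with probability
$$2^{-\ell}+C\ell^2e^{-\ell}\le\varepsilon/(LR^2).$$
The output lies in $\mathcal B$, so this exceptional event contributes at most $2\varepsilon$ to the expected error. We now work outside it.

Let $Q$ be the left side of (3), and put $\Delta=f(x)-f^*$. Young's inequality gives
$$|\langle\hat g-\nabla f(x'),x'-y\rangle|\le\varepsilon_1+\tfrac\mu4\|x'-y\|^2.$$
Also $x'-y=(\ell^3-1)(x-x')$. Strong convexity and convexity, respectively, now give
$$f(x')-f(y)\le Q+\varepsilon_1,\qquad Q\le\ell^3\Delta+\varepsilon_1.$$
If (3) holds, the output $x'$ has error at most $C\ell^6\varepsilon$. By convexity its error is also at most $\Delta+C\varepsilon$. If (3) fails, then $\Delta>\varepsilon_1$, and the output $y$ has error at most $C\varepsilon_1\le C\Delta$. In both cases,
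$$f(\hat x)-f^*\le C\min\{\Delta+\varepsilon,\ \ell^6\varepsilon\}.$$
Use the first bound on the event $\mathcal G$ of the last run, and the second on its complement. Lemma 3 gives $\mathbb Ef(\hat x)-f^*\le C\varepsilon$. Replacing $\varepsilon$ by $c\varepsilon$ completes the proof. ∎

**Proof of Corollary 1.** Let $\varepsilon$ be the right side of the claimed inequality. If $\varepsilon>\mu R^2$, return $0$. Otherwise
$$\ell_\varepsilon\le c\min\big\{(k/\sqrt d)^{1/7},\,(Nk)^c/d\big\}.$$
For $C$ large and $c$ small in the corollary, each of the three terms in Theorem 1 is at most $Nk/3$. ∎

## D Lower Bound

**Difficulty Analysis.** Each link of a chain is held by an unknown client, and large queries must not reveal later links. We hide them behind a wall, an idea of Bubeck et al. (2019). Random ownership of links also appears in Zhou (2026).

**Proof of Theorem 2.** It suffices to prove each term separately. We use random instances and fix the seed of the algorithm.

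*The noise term.* Let every client have $\frac\mu2\|x-\varsigma\Delta e_1\|^2$, where $\varsigma$ is a random sign and $\Delta^2=16\varepsilon/\mu$. Add the noise $\mathcal N(0,\sigma^2)e_1$. Each query adds $32\mu\varepsilon/\sigma^2$ to the KL divergence between the two transcripts.

If $K\tau\le\sigma^2/(64\mu\varepsilon)$, Pinsker's inequality shows that the sign is guessed wrongly with probability at least $1/4$. A wrong sign costs at least $8\varepsilon$, so the expected error is at least $2\varepsilon$.

*The term $N$.* Give one random client $\frac\mu2\|x-\varsigma Re_1\|^2$, and give all others $\frac\mu2\|x\|^2$. If $K\le N/2$, the special client is missed with probability at least $1/2$. The expected error is then at least $\mu R^2/(4N^2)>\varepsilon$.

*The chain.* Let
$$m=\Big\lfloor c\min\Big\{\sqrt{\kappa/N},\sqrt{d/\log(2Nd\tau)}\Big\}\Big\rfloor.$$
If $m<2$, the last term of the theorem is $O(N)$. So assume $m\ge2$, which forces $N\ge64$ for small $c$. Suppose that $K\le mN/64$.

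Draw uniformly random orthonormal vectors $v_1,\dots,v_m$ and independent uniform clients $i_1,\dots,i_m$. Put $\lambda=1/(4m)$ and define the links
$$A_1(x)=2m(4-\langle v_1,x\rangle),\qquad A_l(x)=2m\langle v_{l-1}-v_l,x\rangle\quad(2\le l\le m).$$
For $1\le j\le m$, define
$$W_j(x)=\max\big\{\langle y,x\rangle:\|y\|\le1,\ |\langle y,v_l\rangle|\le\lambda\text{ for all }l\le j\big\},$$
$$\varphi_i^j=\max\big(\{1,W_j\}\cup\{A_l:l\le j,\ i_l=i\}\big),\qquad\tilde\varphi_i^j(x)=\min_y\Big\{\varphi_i^j(y)+\frac{\|x-y\|^2}{2\lambda^2}\Big\}.$$
The instance is $f_i=(L-\mu)\lambda^2\tilde\varphi_i^m+\frac\mu2\|\cdot\|^2$, with exact gradients. It satisfies Assumptions 1–3, and $\|\nabla f_i(0)\|\le L$.

*A simulated oracle.* Start at stage $j=1$. When client $i$ is contacted, increase $j$ as long as $j<m$ and $i_{j+1}=i$. Then answer using $\tilde\varphi_i^j$ in place of $\tilde\varphi_i^m$. This makes at most $K+m\le mN/32$ comparisons of clients.

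On entering stage $j$, the index $i_{j+1}$ is uniform and independent of the past. So the stage ends within $N/8$ comparisons with probability at most $1/8$. By Markov's inequality, with probability at least $3/4$, fewer than half of the $m-1$ stages end that quickly. On this event stage $m$ is not reached, because reaching it would take more than $(m-1)N/16\ge mN/32$ comparisons.

Let $\Pi_j$ project onto the orthogonal complement of $v_1,\dots,v_j$. At stage $j$, each later $v_l$ is conditionally uniform on the unit sphere of that complement. By the spherical cap bound, every query and the output satisfy
$$|\langle v_l,x\rangle|\le\lambda\|\Pi_jx\|\qquad(l>j),\tag{21}$$
except with probability $2m(K\tau+1)e^{-(d-m)\lambda^2/2}\le1/8$. The clients $i_l$ are distinct except with probability $m^2/(2N)\le1/8$. All three events hold together with probability at least $1/2$.

*The simulation is exact under (21).* Let $y$ be the minimizer defining $\tilde\varphi_i^j(x)$. By rotational symmetry and uniqueness, $\Pi_jy$ is a multiple of $\Pi_jx$. Hence, for $l\ge j+2$,
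$$A_l(y)\le4m\lambda\|\Pi_jy\|=\|\Pi_jy\|\le W_j(y).$$
Link $j+1$ does not belong to client $i$, and $W_m\le W_j$. So $\varphi_i^m(y)\le\varphi_i^j(y)$.

The subgradient $(x-y)/\lambda^2$ is a convex combination of slopes of active pieces of $\varphi_i^j$. These pieces are the constant, known links, and one linear piece $\langle y',\cdot\rangle$ of $W_j$. If $y'$ has positive weight, then $\Pi_jy'$ is a multiple of $\Pi_jx$. By (21), $y'$ is then feasible in the definition of $W_m$.

The same combination of pieces is therefore an affine minorant of $\varphi_i^m$ that touches it at $y$. Thus $y$ is also the minimizer defining $\tilde\varphi_i^m(x)$, and the two gradients agree.

*The error.* At $x^\circ=4\sum_lv_l$, all links vanish and $W_m\le1$. Hence $f^*\le(L-\mu)\lambda^2+8\mu m$.

Let $x$ be the output, produced at a stage $j<m$. The Moreau envelope lowers an affine function with slope $G$ by $\lambda^2\|G\|^2/2$, and $\tilde\varphi_i^m\ge1$ everywhere. There are two cases.

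- If $\|\Pi_jx\|\ge3$, then (21) makes the unit vector along $\Pi_jx$ feasible for $W_m$. So $\tilde\varphi_i^m(x)\ge2$ for every $i$.
- Otherwise $\langle v_m,x\rangle\le1$, so $\sum_lA_l(x)\ge6m$. Moreover $\tilde\varphi_{i_l}^m\ge A_l-1/4$, and the clients $i_l$ are distinct.

In both cases $\sum_i(\tilde\varphi_i^m(x)-1)\ge m$. Since $\kappa-1\ge256m^2N$,
$$f(x)-f^*\ge\frac{L-\mu}{16mN}-8\mu m\ge8\mu m.$$
Finally, replace $f_i$ by $s^2f_i(\cdot/s)$ with $s=R/\kappa$. This preserves $L$ and $\mu$ and gives $\|\nabla f_i(0)\|\le\mu R$. The expected error is then at least $4\mu R^2/\kappa^2>\varepsilon$. Hence $K>mN/64$. ∎
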